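\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\Nded}{N_{\mathrm{ded}}}
\newcommand{\bmin}{b_{\min}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Retrieval Region of Many Large Files\\ in DNA-Based Data Storage with Noisy Reads}
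\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how quickly the individual files of a DNA archive can be retrieved when its $n$ strands are sampled uniformly at random and the reads are noisy. A read reveals the index of its strand and passes the payload through a fixed memoryless channel. The encoder is any deterministic map, each reader may stop adaptively, and the guarantees on time and error must hold for every stored content. We determine the region of achievable expected retrieval times up to factors that tend to one as the smallest file grows and the error probability vanishes, uniformly in the number of files, the number of strands, and the coverage depths. It is the superposition region of a degraded broadcast channel with one receiver per depth. Classical strong converses lose order $\sqrt n$ per file and say nothing about smaller files. We prove two whose losses do not grow with the archive. The first holds for every read channel. The second is exponential; it needs bounded likelihood ratios, but does not need indices. As a consequence, the hyperbolic law conjectured by Bar-Lev for two files and noiseless linear codes holds to first order for any number of large files, every code, and every read channel, and it is tight at vanishing depth. At positive depth, however, substitution noise makes file-dedicated codes suboptimal: at every rate, superposition lowers the mean retrieval time of large equal files by a constant factor. For one-bit strands with symmetric noise, we give the region explicitly.
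\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{n} archive stored in DNA is a pool of short strands, which a sequencer reads by drawing strands at random. A user cannot choose which strand comes next, and each read may contain errors. The number of reads needed to serve a request is therefore a central measure of cost. The problem of minimizing it by coding, known as the \emph{coverage depth problem}, was introduced in~\cite{cover-bases}.

Two kinds of request have received most of the attention. When the whole archive is requested, MDS codes are optimal for noiseless reads~\cite{cover-bases}, and noisy reads have been studied through capacity~\cite{SH,Lenz} and through the reliability of concrete schemes~\cite{Hanna}. When one of $k$ information strands is requested, the uncoded cost of $k$ noiseless reads can be lowered to about $0.7869k$ by fountain codes~\cite{HBY}, while symmetric linear ensembles of bounded column weight need asymptotically at least $\pi k/4$ reads~\cite{BEG}.

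A typical request lies between these extremes: it asks for one file, which spans many strands but is a small part of the archive. Abraham et al.~\cite{Abraham} compared local and global MDS codes for equal files. Bar-Lev~\cite{BarLev} posed the general problem of finding the \emph{achievability region}, the set of attainable vectors $(E_1,\dots,E_f)$ of expected retrieval times. For two files of $s_1$ and $s_2$ strands, she showed that codes which dedicate separate strands to each file approach the hyperbola $s_1/E_1+s_2/E_2=1$. She conjectured that no linear code crosses it when $\max\{s_1,s_2\}\ge2$, and left the case of more files open. Requests for sets of symbols were studied independently in~\cite{GPZ}. Hyperbolic bounds are also the subject of the later preprint~\cite{BarLev2}. We have not been able to consult it, and we claim no priority for the noiseless linear case of our results.

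The design question behind~\cite{Abraham,BarLev} is whether a strand should carry information about more than one file. These works ask it for linear codes and noiseless reads. We answer it for large files, arbitrary codes, and noisy reads.

Readers who stop at different depths resemble the receivers of a degraded broadcast channel~\cite{Cover,Bergmans,Gallager}. For noiseless reads and fixed deadlines, the hyperbola is the inequality of priority encoding transmission~\cite{PET}. Random decoding times for two receivers were considered in~\cite{Musy}. The difficulty is that a bound on an \emph{expected} time only guarantees a small probability of success shortly after that time, so a strong converse is needed. The strong converses for broadcast channels~\cite{AGK,FongTan,LHV} lose at least order $\sqrt n$ nats per receiver at block length $n$. This suffices for a few files of size proportional to $n$, but it is vacuous for files of $10^4$ strands in an archive of $10^{12}$. Merging files does not directly help, since they need not succeed on the same read sequences. Moreover, the gain for one-strand files shows that random stopping times can beat fixed deadlines by a constant factor.

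We show that this advantage disappears once each file is large, however many files there are. Our contributions are as follows.

\begin{enumerate}[label=(\roman*)]
\item We determine the achievability region for large files to first order, for every memoryless read channel with reliable indices (Theorem~\ref{thm:main}). The file size required depends only on the channel, the accuracy, and the error probability.

\item We prove a finite-length strong converse whose relative loss is of order $\bmin^{-1/2}$, where $\bmin$ is the size of the smallest file (Theorem~\ref{thm:strong}). The main step shows that the variances of all the files' log-posteriors draw on one common budget.

\item For reads with bounded likelihood ratios, we prove a threshold theorem for any function of the stored data (Theorem~\ref{thm:threshold}). If the function can be recovered with probability $\eta$ for every content, then a fraction $\delta$ of additional reads leaves only $O(\delta^{-1}\ln(1/\eta))$ nats of uncertainty about it. The bound involves neither the size of the file nor that of the archive, and it also covers pools without indices.

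\item For large files, we show that the hyperbolic law holds to first order for all codes and channels, and that it is tight at vanishing depth (Corollary~\ref{cor:hyperbola}). Under substitution noise, mixing files gains a constant factor at every positive rate, even for equal files (Theorem~\ref{thm:gain}). For one-bit strands with symmetric noise, we evaluate the region (Theorem~\ref{thm:bsc}).
\end{enumerate}

All guarantees are required for every stored content. Since our results are first-order, they do not decide the exact inequality conjectured in~\cite{BarLev} at fixed file sizes.

Section~\ref{sec:prelim} gives the model, and Section~\ref{sec:problem} states the problem and its solution. Sections~\ref{sec:lower} and~\ref{sec:exponential} prove the two converses, and Section~\ref{sec:construction} gives the matching construction. Section~\ref{sec:region} analyzes the region, and Section~\ref{sec:conclusion} lists open problems.

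\section{Definitions and Preliminaries}\label{sec:prelim}

Logarithms are natural, $[n]\coloneqq\{1,\dots,n\}$, and inequalities between vectors are coordinatewise.

\subsection{Encoding Model and File Structure}

A strand carries a payload from an alphabet $\cX$ of finite size $q\ge2$. The \emph{read channel} $W$ assigns to each $x\in\cX$ a probability law $W_x$ on a standard Borel space. It may thus include substitutions, insertions, deletions, and soft outputs. We assume that the $W_x$ are distinct, since equal rows can be merged, and we write $C_W>0$ for the capacity of $W$. A \emph{substitution channel} has $\cX=\Sigma^L$ and replaces each letter independently, with probability $p\in(0,1-1/|\Sigma|)$, by a uniformly chosen different letter.

The \emph{content} $F=(F_1,\dots,F_f)$ consists of independent files, where $F_i$ is uniform on a set of $e^{b_i}$ values. We call $b_i$ its \emph{size} and put $\bb=(b_1,\dots,b_f)$, $\bmin=\min_ib_i$, and $F_{<i}=(F_1,\dots,F_{i-1})$. An \emph{encoder} is a map from contents to words $(X_1,\dots,X_n)\in\cX^n$. It is \emph{file-dedicated} if $[n]$ splits into $f$ blocks such that the payloads in block $i$ depend only on $F_i$. Given the content, reads are independent. Each consists of a uniform index $j\in[n]$ and a sample from $W_{X_j}$.

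\begin{definition}[File Retrieval Time]
A \emph{code} is an encoder together with $f$ decoders. Decoder $i$ sees the reads one at a time, may use private randomness, stops after $\tau_i$ reads, and outputs $\hat F_i$. The expected retrieval time of $F_i$ and the \emph{error} of the code are
\[
E_i\coloneqq\max_u\E[\tau_i\mid F=u]\qquad\text{and}\qquad\max_{i,u}\Pr[\hat F_i\ne u_i\mid F=u].
\]
\end{definition}

The model of~\cite{BarLev} is the case of a linear encoder over $\F_q$, noiseless reads, zero error, and $b_i=s_i\ln q$. There the retrieval time does not depend on $u$.

\subsection{Coverage Depth and the Superposition Region}

We let the reads arrive at the points of an independent Poisson process of rate $n$, and call its time parameter the \emph{depth}. A decoder can simulate this clock. Let $Y_j(c)$ be the list of reads of strand $j$ up to depth $c$, with their arrival times, and let $\bY(c)=(Y_1(c),\dots,Y_n(c))$. Given the content, these lists are independent, and each has a Poisson length of mean $c$. For a single strand with payload $X$ we write $Y(c)$, and we set
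\[
C(c)\coloneqq\max_{P_X}I(X;Y(c)).
\]
A file is \emph{$\eta$-decodable at depth $c$} if some randomized function of $\bY(c)$ equals it with probability at least $\eta$, conditionally on every content.

\begin{lemma}\label{lem:markov}
Let $0<\delta<1$. If a code has error at most $\delta/4$ and $E_i\le nc$, then $F_i$ is $(\delta/4)$-decodable at depth $(1+\delta)c$.
\end{lemma}
\begin{IEEEproof}
For every content, the arrival time of read number $\tau_i$ has mean at most $c$. By Markov's inequality, it is at most $(1+\delta)c$ with probability at least $\delta/(1+\delta)\ge\delta/2$. Subtract the error.
\end{IEEEproof}

\begin{definition}[Superposition Region]
Let $\bc=(c_1,\dots,c_f)$ with $0<c_1\le\dots\le c_f$. The region $\cR(\bc)$ consists of the nonnegative vectors $(R_1,\dots,R_f)$ such that
\[
R_i\le I\bigl(U_i;Y(c_i)\mid U_{i-1}\bigr),\qquad i\in[f],
\]
for some Markov chain $U_0\to U_1\to\dots\to U_f\to X\to Y(c_f)$ of standard Borel variables. We define
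\[
N(\bb;\bc)\coloneqq\inf\{\nu>0:\bb/\nu\in\cR(\bc)\},\qquad
\Nded(\bb;\bc)\coloneqq\sum_{i=1}^f\frac{b_i}{C(c_i)}.
\]
\end{definition}

This is the Bergmans--Gallager region~\cite{Bergmans,Gallager} for the receivers $Y(c_1),\dots,Y(c_f)$. Files are always labeled in order of nondecreasing depth.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item $N(\cdot\,;\bc)$ is monotone, positively homogeneous, and subadditive, and $N\le\Nded$.
\item $(1-e^{-c})C_W\le C(c)\le(1-e^{-c})\ln q$.
\item If $U\to X\to Y(c)$, then $c\mapsto I(X;Y(c)\mid U)$ is smooth, nondecreasing, concave, and at most $cC_W$. Unless it vanishes identically, its second derivative is negative.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The region $\cR(\bc)$ is closed under decreasing coordinates. It is convex, because a coin that selects one of two chains can be included in every $U_i$. It contains the vector with $C(c_i)$ in position $i$ and zeros elsewhere. This gives (a).

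For (b), note that a strand is read with probability $1-e^{-c}$, and use only its first read for the lower bound.

For (c), let $g_d$ be the information about $X$ in read $d+1$, given $U$ and the first $d$ reads. The sequence $g_d$ is nonincreasing, is at most $C_W$, and tends to zero. With $D$ Poisson of mean $c$, the first two derivatives are $\E g_D$ and $\E[g_{D+1}-g_D]$.
\end{IEEEproof}

\section{Motivation and Problem Formulation}\label{sec:problem}

The natural baseline gives file $i$ about $b_i/C(c_i)$ strands of its own, for a total of $\Nded(\bb;\bc)$. This is the noisy counterpart of the local MDS strategy of~\cite{Abraham,BarLev}. Cover's superposition idea~\cite{Cover} shows that the baseline can be wasteful.

\begin{example}\label{ex:hot}
Let each strand hold one bit, which a read flips with probability $0.1$, and let $h_2$ be the binary entropy in bits. The archive holds a small, urgent file $F_1$, read at very small depth, and a file $F_2$ of $h_2(0.3)\approx0.881$ bits per strand, read at very large depth.

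A dedicated code leaves $11.9\%$ of the strands to $F_1$. A read of one of them yields $1-h_2(0.1)\approx0.531$ bits, so $F_1$ costs about $15.9$ reads per bit.

Alternatively, write a codeword for $F_1$ on all the strands, and store $F_2$ as a pattern of flips on $30\%$ of them. The reader of $F_1$ now sees crossover probability $0.34$ on every read and gains $1-h_2(0.34)\approx0.0752$ bits from it. The cost falls to about $13.3$ reads per bit.
\end{example}

Both codes use fixed deadlines. The task is to rule out any further gain from other encoders or from adaptive stopping.

\begin{problem}[Noisy Coded File Retrieval]
Given $W$, $n$, and file sizes $\bb$, determine the vectors $(E_1,\dots,E_f)$ attained by codes of small error.
\end{problem}

\begin{theorem}\label{thm:main}
Fix a read channel $W$, $0<\delta<1$, and $0<\varepsilon\le\delta/4$. There is $b_0=b_0(W,\delta,\varepsilon)$ such that the following hold for all $n$ and $f$, all sizes with $\bmin\ge b_0$, and all depths $0<c_1\le\dots\le c_f$.
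\begin{enumerate}[label=(\alph*)]
\item If a code of error at most $\varepsilon$ has $E_i\le nc_i$ for all $i$, then
$n\ge(1-\delta)\,N\bigl(\bb;(1+\delta)\bc\bigr)$.
\item If $n\ge(1+\delta)N(\bb;\bc)$, then some code of error at most $\varepsilon$ has $E_i\le(1+\delta)nc_i$ for all $i$.
\end{enumerate}
\end{theorem}

Thus, to first order, large files can be retrieved in expected times $\mathbf E=(E_1,\dots,E_f)$ exactly when $N(\bb;\mathbf E/n)\le n$.

\section{A Lower Bound for Every Read Channel}\label{sec:lower}

Bounding the variance of a log-likelihood by a Poincar\'e-type inequality is a known route to strong converses~\cite{PV,FongTan}. Applied to one file at a time, it gives a variance of order $n$ for each. We show that the variances of all the files \emph{together} are of order $n$.

\subsection{A common budget for the variances}

Let $\psi(y)=4y\ln y-y\ln^2y$ on $[0,1]$, with $\psi(0)=0$. Then $\psi''(y)=2(1+\ln(1/y))/y>0$. Define
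\[
\Psi(X\mid S)\coloneqq\E\sum_{x\in\cX}\psi\bigl(\Pr[X=x\mid S]\bigr),\qquad V\coloneqq\ln^2q+4\ln q.
\]
By convexity, $-V\le\Psi(X\mid S)\le0$, and $\Psi(X\mid S)$ does not decrease when $S$ is refined. We write $\imath(T;Y\mid S)=\ln\frac{dP_{Y\mid S,T}}{dP_{Y\mid S}}(Y)$ for the conditional information density. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:moment}
If $(S,T)\to X\to Y(c)$ is a Markov chain, then
\[
\E\bigl[\imath(T;Y(c)\mid S)^2\bigr]\le(1-e^{-c})\bigl(\Psi(X\mid S,T)-\Psi(X\mid S)\bigr).
\]
\end{lemma}

\begin{proposition}\label{prop:equivocation}
Let $0<\eta\le1$, and suppose that each $F_i$ is $\eta$-decodable at depth $c_i$. Put $\mu_i=n(1-e^{-c_i})$. There are $v_1,\dots,v_f\ge0$ with $\sum_iv_i\le V$ such that
\[
H\bigl(F_i\mid\bY(c_i),F_{<i}\bigr)\le\ln\frac1\eta+\sqrt{\frac{\mu_iv_i}{\eta}},\qquad i\in[f].
\]
\end{proposition}
\begin{IEEEproof}
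Let $S_{ij}$ consist of $F_{<i}$ and the lists $Y_{j'}(c_i)$ with $j'\ne j$, and define
\[
v_i\coloneqq\frac1n\sum_{j=1}^n\bigl(\Psi(X_j\mid S_{ij},F_i)-\Psi(X_j\mid S_{ij})\bigr)\ge0.
\]
Since $c_i\le c_{i+1}$, the pair $(S_{ij},F_i)$ is a function of $S_{i+1,j}$. For each $j$, the summands are therefore increments over disjoint steps of one nondecreasing sequence in $[-V,0]$. Hence $\sum_iv_i\le V$.

Fix $i$. Let $G$ and $G_j$ be the negative logarithms of the posterior probability of the true value of $F_i$, given $(\bY(c_i),F_{<i})$ and given $S_{ij}$, respectively. They are square integrable because $F_i$ has finitely many values. The mean of $G$ is the entropy to be bounded, and Bayes' rule gives
\[
G_j-G=\imath\bigl(F_i;Y_j(c_i)\mid S_{ij}\bigr).
\]
Given $F=u$, the $n$ lists are independent and $G_j$ does not depend on list $j$. The Efron--Stein inequality~\cite[Theorem~3.1]{BLM} then states that
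\[
\sigma_u^2\coloneqq\Var(G\mid F=u)\le\sum_j\E[(G-G_j)^2\mid F=u].
\]
Averaging over $u$ and applying Lemma~\ref{lem:moment}, we obtain $\E\sigma_F^2\le\mu_iv_i$.

Let $A$ be the event that the decoder of $F_i$ is correct. As $\Pr[A\mid F=u]\ge\eta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\E[G\mid F=u]\le\E[G\mid F=u,A]+\sigma_u/\sqrt\eta.
\end{equation}
Next, $\E[e^G\mathbf 1_A]\le1$. Indeed, given $\bY(c_i)$, $F_{<i}$, and the decoder's randomness, the event $A$ has the posterior probability of the decoder's output, and on $A$ the variable $e^G$ is the reciprocal of that probability. By Jensen's inequality,
\[
\sum_u\Pr[F=u]\,\E[G\mid F=u,A]\le\ln\sum_u\Pr[F=u]\,\frac{\E[e^G\mathbf 1_A\mid F=u]}{\eta}\le\ln\frac1\eta.
\]
Averaging~\eqref{eq:cs} over $u$ completes the proof.
\end{IEEEproof}

\subsection{The strong converse}

The next step uses Gallager's choice of auxiliary variables~\cite{Gallager}.

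\begin{lemma}\label{lem:gallager}
For any encoder, the vector $\mathbf I$ with entries $I_i=I(F_i;\bY(c_i)\mid F_{<i})$ satisfies $N(\mathbf I;\bc)\le n$.
\end{lemma}
\begin{IEEEproof}
Let $U_{ij}=(F_1,\dots,F_i,Y_{<j}(c_i))$, and let $U_{0j}$ be constant. Then $U_{i-1,j}$ is a function of $U_{ij}$, and $U_{fj}\to X_j\to Y_j(c_f)$. By the chain rule,
\[
I_i=\sum_jI\bigl(F_i;Y_j(c_i)\mid F_{<i},Y_{<j}(c_i)\bigr)\le\sum_jI\bigl(U_{ij};Y_j(c_i)\mid U_{i-1,j}\bigr).
\]
For an independent uniform $J\in[n]$, the choice $U_i=(J,U_{iJ})$ and $X=X_J$ shows that $\mathbf I/n\in\cR(\bc)$.
\end{IEEEproof}

\begin{theorem}\label{thm:strong}
For any read channel and any encoder, if each $F_i$ is $\eta$-decodable at depth $c_i$, where $0<\eta\le1$, then
\[
n\ge\left(1-\sqrt{\frac{V}{\eta\,C_W\,\bmin}}\,\right)N(\bb;\bc).
\]
\end{theorem}
\begin{IEEEproof}
Define $\gamma>0$ by $4\gamma^2=V/(\eta C_W\bmin)$. Since $V\ge4C_W$, we have $\ln(1/\eta)\le1/\eta\le\gamma^2\bmin$. The inequality of arithmetic and geometric means gives
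\[
\sqrt{\mu_iv_i/\eta}\le\gamma\bmin+r_i,\qquad\text{where}\quad r_i\coloneqq\frac{\mu_iv_i}{4\gamma\eta\bmin}.
\]
Proposition~\ref{prop:equivocation} therefore yields $\bb\le\mathbf I+(\gamma+\gamma^2)\bb+\mathbf r$. By Lemma~\ref{lem:basic},
\[
N(\mathbf r;\bc)\le\sum_i\frac{r_i}{C(c_i)}\le\frac{n\sum_iv_i}{4\gamma\eta C_W\bmin}\le\gamma n.
\]
Subadditivity and Lemma~\ref{lem:gallager} now give $(1-\gamma-\gamma^2)N(\bb;\bc)\le(1+\gamma)n$. The claim follows because $(1-2\gamma)(1+\gamma)\le1-\gamma-\gamma^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:markov}, Theorem~\ref{thm:strong} applies at depths $(1+\delta)\bc$ with $\eta=\delta/4$. Any $b_0\ge4V/(\delta^3C_W)$ suffices.
\end{IEEEproof}

\begin{remark}
For noiseless reads and files of at least $s$ strands, the square root in Theorem~\ref{thm:strong} is at most $\sqrt{7/(\eta s)}$, whatever the values of $q$, $n$, and $f$.
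\end{remark}

\section{An Exponential Bound via Change of Measure}\label{sec:exponential}

When no single read is conclusive, each file obeys a bound of its own, with a much better dependence on $\eta$. This bound uses only the independence of the reads, so we state it in that generality. The proof conditions on successful decoding, as in~\cite{TW}, and replaces the observations one at a time, as in the comparison of channels in~\cite{KM}. The error in each replacement is paid for by a slightly higher reading rate, so the errors do not accumulate with the number of reads.

\begin{theorem}\label{thm:threshold}
Let $U$ be a random variable with finitely many values, and let $T$ be a function of $U$. Given $U=u$, let the reads be independent with law $P_u$, where $P_u\le e^\lambda P_{u'}$ for all $u,u'$. Write $\bY_t$ for a list of reads whose length is an independent Poisson variable of mean $t$. Suppose that a decoder recovers $T$ from $\bY_t$ with probability at least $\eta>0$, conditionally on every value of $U$. Then, for every $\delta>0$,
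\[
H\bigl(T\mid\bY_{(1+\delta)t}\bigr)\le\kappa\ln\frac1\eta,\qquad\text{where}\quad\kappa\coloneqq1+\frac{1+\lambda}{\ln(1+\delta)}.
\]
\end{theorem}
\begin{IEEEproof}
First, we discretize time into $m\ge(1+\delta)t$ slots. For a law $P$ and $0\le h\le1$, let $P^h$ be the law of a slot that holds a sample from $P$ with probability $h$ and is empty otherwise. Put $h=t/m$ and $h'=(1+\delta)h$. Let $\phi(\cdot\mid z)$ be the law of the decoder's output on the reads in a slot sequence $z$. Let $\eta_u$ be its probability of success when $U=u$ and the slots are independent with law $P_u^h$. The binomial number of reads converges in total variation to a Poisson number, so $\min_u\eta_u\ge\eta-o(1)$ as $m\to\infty$.

Given $U=u$, draw two independent sequences. The sequence $Y=(Y_1,\dots,Y_m)$ has law $(P_u^{h'})^{\otimes m}$, and $Z=(Z_1,\dots,Z_m)$ has law
\[
Q_u(dz)\coloneqq\frac{\phi(T(u)\mid z)}{\eta_u}\,(P_u^h)^{\otimes m}(dz).
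\]
Let $\Delta\coloneqq\E D\bigl(Q_U\,\|\,(P_U^h)^{\otimes m}\bigr)$. Since $H(T\mid Z)\le-\E\ln\phi(T\mid Z)$, we have
\begin{equation}\label{eq:tilt}
H(T\mid Z)+\Delta\le\E\ln(1/\eta_U).
\end{equation}

Next, we prove an inequality for one slot. If $P\le e^\lambda R$ are laws of a read and $Q$ is any law of a slot, then
\begin{equation}\label{eq:triangle}
D(Q\|R^h)\le\kappa\,D(Q\|P^h)+h'\,D(P\|R).
\end{equation}
We may assume that $D(Q\|P^h)$ is finite. Put $a=\ln(1+\delta)/(1+\lambda)$, so that $\kappa=1+1/a$, and let $x=dP/dR$. The variational inequality $\E_Qg\le D(Q\|P^h)+\ln\E_{P^h}e^g$, with $g=a\ln(dP^h/dR^h)$, gives
\begin{align*}
D(Q\|R^h)&=D(Q\|P^h)+\E_Q\ln\frac{dP^h}{dR^h}\\
&\le\kappa\,D(Q\|P^h)+\frac1a\ln\Bigl(1+h\bigl(\E_Rx^{1+a}-1\bigr)\Bigr).
\end{align*}
For $0\le x\le e^\lambda$,
\[
\frac{x^{1+a}-1-(1+a)(x-1)}{a}\le(1+\delta)(x\ln x-x+1).
\]
Indeed, both sides vanish together with their derivatives at $x=1$, and the second derivatives compare because $(1+a)x^a\le e^{a(1+\lambda)}=1+\delta$. Integrating against $R$ and using $\ln(1+y)\le y$ proves~\eqref{eq:triangle}.

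Lastly, we replace the slots one at a time. With $S_r=(Z_1,\dots,Z_{r-1},Y_{r+1},\dots,Y_m)$, a telescoping sum gives
\begin{equation}\label{eq:hybrid}
H(T\mid Y)-H(T\mid Z)=\sum_{r=1}^m\bigl(I(T;Z_r\mid S_r)-I(T;Y_r\mid S_r)\bigr).
\end{equation}
Fix $r$. Let $P=\E[P_U\mid T,S_r]$ and $R=\E[P_U\mid S_r]$. Both are mixtures of the $P_u$, so $P\le e^\lambda R$. Let $Q$ be the conditional law of $Z_r$ given $(T,S_r)$. Since $R$ depends only on $S_r$,
\[
I(T;Z_r\mid S_r)\le\E D(Q\|R^h),\qquad I(T;Y_r\mid S_r)=h'\,\E D(P\|R).
\]
Let $Q_{U,r}$ be the conditional law of $Z_r$ given $(U,Z_1,\dots,Z_{r-1})$. As $Y$ and $Z$ are independent given $U$, we have $Q=\E[Q_{U,r}\mid T,S_r]$. Joint convexity of divergence gives $\E D(Q\|P^h)\le\E D(Q_{U,r}\|P_U^h)$, and by the chain rule the right-hand sides sum over $r$ to $\Delta$. By~\eqref{eq:triangle}, the sum in~\eqref{eq:hybrid} is thus at most $\kappa\Delta$.

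Since $\kappa\ge1$, inequality~\eqref{eq:tilt} yields $H(T\mid Y)\le\kappa\,\E\ln(1/\eta_U)$. As $m\to\infty$, the left-hand side tends to $H(T\mid\bY_{(1+\delta)t})$, which completes the proof.
\end{IEEEproof}

Outside the region, some file must therefore fail with probability exponentially close to one for some content.

\begin{corollary}\label{cor:exponential}
In the model of Section~\ref{sec:prelim}, suppose that $W_x\le e^\lambda W_{x'}$ for all $x,x'$, and let $0<\delta<1$. If $n\le(1-\delta)N(\bb;(1+\delta)\bc)$ and each $F_i$ is $\eta$-decodable at depth $c_i$, then $\eta\le e^{-\delta\bmin/\kappa}$.
\end{corollary}
\begin{IEEEproof}
Otherwise $\delta'\coloneqq\kappa\ln(1/\eta)/\bmin<\delta$. Theorem~\ref{thm:threshold}, with $U=F$ and $T=F_i$, gives $I(F_i;\bY((1+\delta)c_i)\mid F_{<i})\ge(1-\delta')b_i$. Lemma~\ref{lem:gallager} then gives $n\ge(1-\delta')N(\bb;(1+\delta)\bc)$, a contradiction.
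\end{IEEEproof}

\begin{corollary}\label{cor:unindexed}
Consider any read model as in Theorem~\ref{thm:threshold}, with $U=F$, and let $0<\delta<1$. If a code has error at most $\delta/4$ and $E_i\le t$ for all $i$ in a set $A$, then
\[
I\bigl((F_i)_{i\in A};\bY_{(1+\delta)^2t}\bigr)\ge\sum_{i\in A}\bigl(b_i-\kappa\ln(4/\delta)\bigr).
\]
\end{corollary}
\begin{IEEEproof}
The proof of Lemma~\ref{lem:markov} does not use the form of the reads. Apply it and Theorem~\ref{thm:threshold} to each $F_i$, and use subadditivity of entropy.
\end{IEEEproof}

\begin{remark}
Suppose that indices are hidden, copy numbers are arbitrary, and reads pass through a substitution channel, possibly followed by insertions and deletions. Each $P_u$ is then a mixture of the rows of one channel, and we may take $\lambda=L\ln\bigl((|\Sigma|-1)(1-p)/p\bigr)$. The loss in Corollary~\ref{cor:unindexed} is $O(L)$ nats, which is a bounded number of strands per file. Mutual-information bounds for recovering a whole unordered pool, such as those behind~\cite{SH,Lenz}, thus also constrain $\max_iE_i$ when the files are large.
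\end{remark}

\section{Constructions and Achievability}\label{sec:construction}

\subsection{Superposition codes}

We use random superposition coding~\cite{Cover,Bergmans}. Two points need care: the number of layers is unbounded, and the error must be small for every content. For a fixed number of receivers, the latter point is treated in~\cite{Willems}. The proof below works for every $\varepsilon>0$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
First, we group the files into layers. Since the rows of $W$ are distinct, $X$ can be estimated from $Y(c)$ with error tending to zero as $c\to\infty$, uniformly in its law. By Fano's inequality, there is $c^*\ge1$, depending only on $W$ and $\delta$, such that
\[
H(X\mid Y(c))\le(\delta/2)\,C(c)\qquad\text{for all }c\ge c^*\text{ and all laws of }X.
\]
Let $d_\ell=(1+\delta)^{\ell-1}c_1$ for $\ell\in[K]$, where $K$ is the first index with $d_K\ge c^*$. Assign file $i$ to the first layer with $d_\ell\ge c_i$, or to layer $K$ if there is none. The depth of its layer is then at most $(1+\delta)c_i$. Let $B_\ell\ge0$ be the total size of layer $\ell$. We claim that
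\begin{equation}\label{eq:group}
N(\bB;\bd)\le(1+\delta/2)\,N(\bb;\bc).
\end{equation}
Take a chain showing that $\bb/\nu\in\cR(\bc)$. For $0\le\ell<K$ let $U'_\ell=U_i$, where $i$ is the number of files in the first $\ell$ layers, and let $U'_K=X$. For $1\le\ell<K$, raising the depths to $d_\ell$ and using the chain rule gives $B_\ell/\nu\le I(U'_\ell;Y(d_\ell)\mid U'_{\ell-1})$. For the last layer,
\[
B_K/\nu\le H(X\mid U'_{K-1})\le I(X;Y(d_K)\mid U'_{K-1})+(\delta/2)\,C(d_K).
\]
Lemma~\ref{lem:basic}(a) now gives~\eqref{eq:group}.

Next, we add a margin to each layer. Put
\[
\mu_\ell=n(1-e^{-d_\ell}),\qquad\Delta_\ell=\mu_\ell^{2/3},\qquad\zeta=\sum_{\ell=1}^K\mu_\ell^{-1/3}.
\]
The hypothesis implies $b_1\le nC(c_1)$, so $\mu_1\ge b_0/\ln q$. If $K\ge2$, then every $d_\ell\le2c^*$, and $1-e^{-d}\ge d/(1+d)$ gives
\[
\mu_\ell\ge\frac{nd_\ell}{3c^*}\ge\frac{(1+\delta)^{\ell-1}\mu_1}{3c^*}.
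\]
Hence $\zeta=O(b_0^{-1/3})$ for every $K$, with a constant depending only on $W$ and $\delta$. By~\eqref{eq:group} and Lemma~\ref{lem:basic},
\[
N(\bB+3\boldsymbol\Delta;\bd)\le\frac{1+\delta/2}{1+\delta}\,n+\frac{3\zeta}{C_W}\,n<n
\]
once $b_0$ is large. There is thus a chain $U_0\to\dots\to U_K\to X$ with
\[
n\,I\bigl(U_\ell;Y(d_\ell)\mid U_{\ell-1}\bigr)\ge B_\ell+3\Delta_\ell,\qquad\ell\in[K].
\]

We now draw a random tree. The root carries $n$ independent copies of $U_0$. Each node at level $\ell-1$ has $\lceil e^{B_\ell+\Delta_\ell}\rceil$ children. Their words are drawn independently by passing the parent's word, letter by letter, through $P_{U_\ell\mid U_{\ell-1}}$. Each leaf is given a word in $\cX^n$ through $P_{X\mid U_K}$ in the same way.

Suppose that the word of a uniform leaf is stored. Test $\ell$ examines the children of the true node at level $\ell-1$. It accepts those whose information density with $\bY(d_\ell)$, given the parent and summed over the strands, exceeds $B_\ell+2\Delta_\ell$. The test \emph{fails} unless it accepts exactly the true child.

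For the true child, Lemma~\ref{lem:moment} bounds the variance of the sum by $\mu_\ell V$. By Chebyshev's inequality, it is rejected with probability at most $V\mu_\ell^{-1/3}$. Any other child is independent of the reads given the parent, so the exponential of its sum has mean at most one. By Markov's inequality and a union bound, some other child is accepted with probability at most $e^{-\Delta_\ell}\le\mu_\ell^{-1/3}$. We can therefore fix a tree in which some test fails with probability at most $(V+1)\zeta$, on average over the leaves.

Lastly, we prune the tree. Let the \emph{risk} of a node be the probability that some test fails, averaged over the leaves below it. Starting at the root, keep the $e^{B_\ell}$ children of least risk of each kept node at level $\ell-1$. At least a fraction $1-e^{-\Delta_\ell}$ of the children is discarded, so the risk of a kept child is at most $(1-e^{-\Delta_\ell})^{-1}$ times that of its parent. Every kept leaf thus has risk at most $(V+1)\zeta/(1-\zeta)$, which is at most $\varepsilon$ for large $b_0$.

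At each kept node of level $\ell-1$, label the kept children by the values of the files in layer $\ell$. This defines the encoder. The decoder of a file in layer $\ell$ reads to depth $d_\ell$ and runs tests $1,\dots,\ell$ in turn. It uses $nd_\ell\le(1+\delta)nc_i$ reads in expectation.
\end{IEEEproof}

\subsection{File-dedicated codes}

\begin{corollary}\label{cor:dedicated}
Theorem~\ref{thm:main} holds within the class of file-dedicated codes, with $\Nded$ in place of $N$.
\end{corollary}
\begin{IEEEproof}
For one file, $N(b;c)=b/C(c)$. For the converse, apply Lemma~\ref{lem:markov} and fix all files other than $F_i$. The reads outside block $i$ then act as private randomness. Theorem~\ref{thm:strong}, applied to this block, shows that it has at least $(1-\delta)b_i/C((1+\delta)c_i)$ strands. Sum over $i$.

For achievability, give file $i$ a block of $\lceil(1+\delta/2)b_i/C(c_i)\rceil$ strands. This is at most $(1+\delta)b_i/C(c_i)$ for large $b_0$. Apply the preceding construction to each block, with $\delta/2$ in place of $\delta$. Its decoder stops at depth $c_i$.
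\end{IEEEproof}

\section{Analysis of the Achievability Region}\label{sec:region}

\subsection{The hyperbolic law}

\begin{corollary}\label{cor:hyperbola}
Let $W$, $\delta$, and $\varepsilon$ be as in Theorem~\ref{thm:main}, and let $\bmin$ be sufficiently large in terms of them. For any number of files, every code of error at most $\varepsilon$ satisfies
\[
\sum_{i=1}^f\frac{b_i}{E_i}\le\frac{1+\delta}{1-\delta}\,C_W.
\]
Conversely, if $\sum_ib_i/t_i\le C_W/(1+\delta)^2$ and $0<t_i\le\delta n$ for all $i$, then some file-dedicated code of error at most $\varepsilon$ has $E_i\le(1+\delta)t_i$ for all $i$.
\end{corollary}
\begin{IEEEproof}
We telescope as in~\cite{PET}. For a chain in the definition of $\cR(\bc)$, put $a_i(c)=I(X;Y(c)\mid U_i)$, so that $R_i\le a_{i-1}(c_i)-a_i(c_i)$. By Lemma~\ref{lem:basic}(c), the ratio $a_i(c)/c$ is nonincreasing. Hence $\sum_iR_i/c_i\le a_0(c_1)/c_1\le C_W$. Together with Lemma~\ref{lem:basic}(b), this gives
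\[
\sum_i\frac{b_i}{c_iC_W}\le N(\bb;\bc)\le\Nded(\bb;\bc)\le\sum_i\frac{(1+c_i)b_i}{c_iC_W}.
\]
Apply Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:dedicated}.
\end{IEEEproof}

For noiseless reads, the bound becomes $\sum_is_i/E_i\le1+o(1)$. In that case $I(U_i;Y(c)\mid U_{i-1})=(1-e^{-c})I(U_i;X\mid U_{i-1})$, and the last factors sum to at most $\ln q$. Thus $N=\Nded$, and dedicated codes are optimal to first order at every depth.

\subsection{Beyond file-dedicated codes}

Any amount of substitution noise destroys this optimality.

\begin{theorem}\label{thm:gain}
Let $W$ be a substitution channel.
\begin{enumerate}[label=(\alph*)]
\item If all $b_i>0$ and $c_1<c_f$, then $N(\bb;\bc)<\Nded(\bb;\bc)$.
\item Let $0<R<\ln q$, and define $c_0$ by $C(c_0)=R$. There is $\gamma=\gamma(W,R)>0$ with the following property. Let $\varepsilon>0$ be sufficiently small, let $b$ be sufficiently large in terms of $W$, $R$, and $\varepsilon$, and store any number $f\ge2$ of files of size $b$ on $n=\lceil fb/R\rceil$ strands. Among codes of error at most $\varepsilon$, every file-dedicated code has $\frac1f\sum_iE_i\ge(1-\gamma)nc_0$, while some code has $\frac1f\sum_iE_i\le(1-2\gamma)nc_0$.
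\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By symmetry, the uniform input attains $C(c)$ at every depth. Hence $C$ is smooth, increases to $\ln q$, and has negative second derivative. In particular, $c/C(c)$ has positive derivative.

Fix $x\ne x'$. Let $\iota_c(\alpha)$ be the value of $I(X;Y(c))$ when $X=x'$ with probability $\alpha$ and $X=x$ otherwise, and let $P_\alpha$ be the resulting law of $Y(c)$. We have
\[
\iota_c(\alpha)=\alpha D(P_1\|P_0)-D(P_\alpha\|P_0),\qquad D(P_\alpha\|P_0)\le\alpha^2\chi^2(P_1\|P_0)<\infty.
\]
Thus $\iota_c(\alpha)/\alpha\to cD(W_{x'}\|W_x)$ as $\alpha\to0$. By concavity in $c$, the derivatives in $c$ converge as well. Put $\sigma(c)=\iota_c(\alpha)/(qC(c))$. For small $\alpha$, it follows that $\sigma(c_1)<\sigma(c_f)$ in case (a), and that $\sigma'(c_0)>0$ in case (b). Fix such an $\alpha$.

Define $(U,X)$ as follows. With probability $1/q$, let $U=*$ and give $X$ the two-point law above. Otherwise let $U=X$, with the law that makes $X$ uniform overall. Then $I(X;Y(c)\mid U)=\iota_c(\alpha)/q$. For $c\le c'$, the region $\cR(c,c')$ therefore contains
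\[
\mathbf r=\bigl(C(c)-\iota_c(\alpha)/q,\ \iota_{c'}(\alpha)/q\bigr).
\]
If $a>0$ and $a\mathbf r\le\bB$, then splitting $\bB$ into $a\mathbf r$ and $\bB-a\mathbf r$ gives
\begin{equation}\label{eq:gain}
N(\bB;c,c')\le\Nded(\bB;c,c')-a\bigl(\sigma(c')-\sigma(c)\bigr).
\end{equation}
Part (a) follows by applying~\eqref{eq:gain} to files $1$ and $f$ and using subadditivity for the others.

For (b), merge the files into two groups that hold fractions $1-\theta$ and $\theta=\lfloor f/2\rfloor/f\in[1/3,1/2]$ of the data. In~\eqref{eq:gain}, take
\[
\bB=\bigl((1-\theta)R,\theta R\bigr),\quad a=\frac{R}{3\ln q},\quad c=c_0-\theta s,\quad c'=c_0+(1-\theta)s.
\]
The mean depth is $c_0$, so $\Nded(\bB;c,c')=1+O(s^2)$. The right-hand side of~\eqref{eq:gain} is thus $1-a\sigma'(c_0)s+O(s^2)$, uniformly in $\theta$. Fix a small $s>0$. By continuity, there is $\gamma>0$, independent of $\theta$, such that this right-hand side is at most $1/(1+\gamma)$ after both depths are multiplied by $1-3\gamma$. Theorem~\ref{thm:main}(b), with $\delta=\gamma$, gives a mean retrieval time of at most $(1-2\gamma)nc_0$.

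For a dedicated code with mean retrieval time $n\bar c$, Corollary~\ref{cor:dedicated} and the convexity of $1/C$ give $C((1+\delta)\bar c)\ge(1-\delta)fb/n$. For small $\delta$ and large $b$, this forces $\bar c\ge(1-\gamma)c_0$.
\end{IEEEproof}

The constant $\gamma$ may be small. For other read channels the gain can be large.

\begin{example}
Let $\cX=\{0,1\}^f$, and let a read return a prefix of the payload that includes bit $\ell$ with probability $\beta^{\ell-1}$. In bits, $C(c)=\sum_\ell(1-e^{-c\beta^{\ell-1}})$, which is concave. Store $f$ large equal files at a total rate of $f-\frac12$ bits per strand. To first order, dedicated codes need mean depth at least $\beta^{1-f}\ln2$.

Now let $U$ reveal the first $f-1$ bits with probability slightly above $1-\frac1{2f}$, and nothing otherwise. As $\beta\to0$, this layer carries $f-1$ files at depth $\beta^{3/2-f}$. The second layer carries the last file at depth slightly above $\beta^{1-f}\ln2$. The mean retrieval time thus improves by a factor approaching $f$.
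\end{example}

\subsection{The region for one-bit strands}

Let $\cX=\{0,1\}$, and let a read flip the bit with probability $0<p<1/2$. As above, $\iota_c(\alpha)$ denotes $I(X;Y(c))$ when $\Pr[X=1]=\alpha$. Let $D_c$ be the absolute difference between the numbers of zeros and ones in $Y(c)$. It is distributed as the absolute difference of independent Poisson variables of means $c(1-p)$ and $cp$, independently of $X$.

Given $D_c=r$, the majority bit is a sufficient statistic. It is correct with probability $(1+\theta_r)/2$, where $\theta_r=\tanh\bigl(\frac r2\ln\frac{1-p}{p}\bigr)$. The power series of the binary entropy then gives
\begin{equation}\label{eq:iota}
\iota_c(\alpha)=\sum_{k\ge1}\frac{\E\bigl[\theta_{D_c}^{2k}\bigr]}{2k(2k-1)}\bigl(1-(1-2\alpha)^{2k}\bigr),
\end{equation}
which is strictly increasing on $[0,1/2]$. The following analogue of Mrs.\ Gerber's lemma~\cite{WZ} is proved in the Appendix.

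\begin{lemma}\label{lem:gerber}
For $0<c\le c'$, the function $\iota_c\circ\iota_{c'}^{-1}$ is convex on $[0,C(c')]$.
\end{lemma}

\begin{theorem}\label{thm:bsc}
For one-bit strands with crossover probability $0<p<1/2$, a nonnegative vector $(R_1,\dots,R_f)$ lies in $\cR(\bc)$ if and only if there are $\frac12=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_f=0$ with
\[
R_i\le\iota_{c_i}(\alpha_{i-1})-\iota_{c_i}(\alpha_i),\qquad i\in[f].
\]
\end{theorem}
\begin{IEEEproof}
These rates are attained by a cascade of binary symmetric channels with uniform input and $\Pr[U_i\ne X]=\alpha_i$.

Conversely, take any chain, and let $A_i=\min_x\Pr[X=x\mid U_i]$. Then $a_i(c)\coloneqq I(X;Y(c)\mid U_i)=\E\iota_c(A_i)$. For $1\le i<f$, define $\alpha_i\in[0,1/2]$ by $\iota_{c_{i+1}}(\alpha_i)=a_i(c_{i+1})$. Lemma~\ref{lem:gerber} and Jensen's inequality give $a_i(c_i)\ge\iota_{c_i}(\alpha_i)$. Also, $a_0(c_1)\le\iota_{c_1}(1/2)$ and $a_f(c_f)\ge0$. Hence
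\[
0\le R_i\le a_{i-1}(c_i)-a_i(c_i)\le\iota_{c_i}(\alpha_{i-1})-\iota_{c_i}(\alpha_i)
\]
for every $i$, which also shows that the $\alpha_i$ are nonincreasing.
\end{IEEEproof}

In Example~\ref{ex:hot}, the rate of $F_2$ forces $\alpha_1\ge0.3$. The cost of about $13.3$ reads per bit is therefore optimal in the limit considered there.

\begin{remark}
No binary linear encoder attains that cost, by the usual information-set argument. If the encoder is injective and $F_2$ has $k_2$ bits, then given $F_1$, some $k_2$ strands hold independent uniform bits. Thus
\[
I(F_1;\bY(c))=I(F;\bY(c))-I(F_2;\bY(c)\mid F_1)\le(n-k_2)\,C(c).
\]
Corollary~\ref{cor:unindexed} gives $b_1-\kappa\ln(4/\delta)\le(1+\delta)^2E_1(1-k_2/n)C_W$. To first order, this is the dedicated cost of about $15.9$ reads per bit. With noisy reads, the restriction to linear codes can therefore lose a constant factor.
\end{remark}

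\section{Conclusion}\label{sec:conclusion}

We determined, to first order, the expected retrieval times achievable for any number of large files over any memoryless read channel with reliable indices. When the guarantees must hold for every content, adaptive stopping gives no first-order gain, and superposition codes with fixed deadlines are optimal. File-dedicated codes match them when the reads are noiseless or the depth is small, but fall short under substitution noise at every positive rate. Several questions remain open.

\smallskip
\noindent\textbf{Hidden indices.} Corollary~\ref{cor:unindexed} reduces the converse for unordered pools to a bound on mutual information. We have not determined the resulting region.

\smallskip
\noindent\textbf{Conclusive reads.} For channels with unbounded likelihood ratios, Theorem~\ref{thm:strong} bounds the success probability outside the region only by $O(1/\bmin)$. We do not know whether the exponential decay of Corollary~\ref{cor:exponential} extends to them.

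\smallskip
\noindent\textbf{Averaging over the content.} If $E_i$ is averaged over the content, the data can be used to choose among several codes. We have not shown that this only convexifies the region when the number of files is unbounded.

\begin{thebibliography}{99}

\bibitem{cover-bases} D.~Bar-Lev, O.~Sabary, R.~Gabrys, and E.~Yaakobi, ``Cover your bases: How to minimize the sequencing coverage in DNA storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, 2025.

\bibitem{SH} I.~Shomorony and R.~Heckel, ``DNA-based storage: Models and fundamental limits,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{Lenz} A.~Lenz, P.~H. Siegel, A.~Wachter-Zeh, and E.~Yaakobi, ``The noisy drawing channel: Reliable data storage in DNA sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.

\bibitem{Hanna} S.~Kas Hanna, ``On the reliability of information retrieval from MDS coded data in DNA storage,'' in \emph{Proc. IEEE ISIT}, 2025.

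\bibitem{HBY} C.~Hofmeister, R.~Bitar, and E.~Yaakobi, ``Random access expectation in DNA data storage: Asymptotic analysis through fountain codes,'' arXiv:2605.10919, 2026.

\bibitem{BEG} D.~Bar-Lev, O.~Elishco, and R.~Gabrys, ``A $\pi/4$ lower bound for random access in symmetric linear ensembles under optimal decoding,'' arXiv:2610.38446, 2026.

\bibitem{Abraham} H.~Abraham, R.~Gabrys, and E.~Yaakobi, ``Covering all bases: The next inning in DNA sequencing efficiency,'' in \emph{Proc. IEEE ISIT}, 2024.

\bibitem{BarLev} D.~Bar-Lev, ``Coded information retrieval for block-structured DNA-based data storage,'' arXiv:2603.17154, 2026.

\bibitem{GPZ} A.~Gruica, A.~Petrillo, and F.~Zullo, ``The generalized random access problem for linear codes,'' arXiv:2608.20152, 2026.

\bibitem{BarLev2} D.~Bar-Lev, ``A hyperbolic bound for file retrieval in DNA-based data storage,'' arXiv:2609.36067, 2026.

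\bibitem{Cover} T.~M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.

\bibitem{Bergmans} P.~P. Bergmans, ``Random coding theorem for broadcast channels with degraded components,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.

\bibitem{Gallager} R.~G. Gallager, ``Capacity and coding for degraded broadcast channels,'' \emph{Probl. Peredachi Inf.}, vol.~10, 1974.

\bibitem{PET} A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby, and M.~Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{Musy} S.~Musy, ``Variable length codes for degraded broadcast channels,'' in \emph{Proc. IEEE ISIT}, 2007.

\bibitem{AGK} R.~Ahlswede, P.~G\'acs, and J.~K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~34, 1976.

\bibitem{FongTan} S.~L. Fong and V.~Y.~F. Tan, ``A proof of the strong converse theorem for Gaussian broadcast channels via the Gaussian Poincar\'e inequality,'' arXiv:1509.01380, 2015.

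\bibitem{LHV} J.~Liu, R.~van Handel, and S.~Verd\'u, ``Second-order converses via reverse hypercontractivity,'' \emph{Math. Stat. Learn.}, vol.~2, 2019.

\bibitem{PV} Y.~Polyanskiy and S.~Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.

\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{KM} J.~K\"orner and K.~Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977.

\bibitem{Willems} F.~M.~J. Willems, ``The maximal-error and average-error capacity regions of the broadcast channel are identical: A direct proof,'' \emph{Probl. Control Inf. Theory}, vol.~19, 1990.

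\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.

\bibitem{Karlin} S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford Univ. Press, 1968.

\bibitem{Amos} D.~E. Amos, ``Computation of modified Bessel functions and their ratios,'' \emph{Math. Comp.}, vol.~28, 1974.

\end{thebibliography}

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:moment}]
Define $\varphi(y)=y\ln^2y$ for $y\ge1$, and $\varphi(y)=2(y\ln y-y+1)$ for $0\le y\le1$. Then $\varphi(1)=\varphi'(1)=0$ and $\varphi''(y)=2(1+\max\{\ln y,0\})/y$. Thus $\varphi$ is convex. It dominates $y\ln^2y$, which has the same value and slope at $1$ and has second derivative $2(1+\ln y)/y$.

First, we show that for $y\in[0,1]$ and $r\in(0,1]$,
\begin{equation}\label{eq:bregman}
r\varphi(y/r)\le\psi(y)-\psi(r)-\psi'(r)(y-r).
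\end{equation}
The right-hand side equals $\int_r^y(y-s)\psi''(s)\,ds$. If $y\le r$, the left-hand side is $\int_y^r(s-y)(2/s)\,ds$, and $2/s\le\psi''(s)$. If $y>r$, the left-hand side is $\int_r^y(2y/s)\ln(y/s)\,ds$. In this range $s\ln(y/s)\le y-s$, so
\[
y\ln(y/s)\le(y-s)\bigl(1+\ln(y/s)\bigr)\le(y-s)\bigl(1+\ln(1/s)\bigr).
\]
This proves~\eqref{eq:bregman}.

Next, let $P$ and $R$ be the conditional laws of $X$ given $(S,T)$ and given $S$. Almost surely $P\ll R$. The event that the strand is unread is independent of $(S,T,X)$, and on this event the information density vanishes. Let $P^+$ and $R^+$ be the laws of $Y(c)$ under the input laws $P$ and $R$, conditioned on at least one read. Then
\begin{align*}
\E\bigl[\imath(T;Y(c)\mid S)^2\bigm|S,T\bigr]
&\le(1-e^{-c})\int\varphi\Bigl(\frac{dP^+}{dR^+}\Bigr)dR^+\\
&\le(1-e^{-c})\sum_{x:R(x)>0}R(x)\,\varphi\Bigl(\frac{P(x)}{R(x)}\Bigr),
\end{align*}
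where the second step is the data processing inequality for the divergence defined by the convex function $\varphi$. Apply~\eqref{eq:bregman} to each term and take expectations. The linear terms vanish because $\E[P\mid S]=R$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gerber}]
A nonnegative kernel $M$ is \emph{totally positive of order two} (TP$_2$) if $M(x,y)M(x',y')\ge M(x,y')M(x',y)$ whenever $x<x'$ and $y<y'$. By the Cauchy--Binet formula, composing TP$_2$ kernels with nonnegative weights gives a TP$_2$ kernel~\cite{Karlin}.

Put $\beta=1-2\alpha\in(0,1)$. Differentiating~\eqref{eq:iota} gives $\partial_\alpha\iota_c(\alpha)=2M(c,\beta)$, where
\[
M(c,\beta)=\sum_{r\ge1}\sum_{k\ge1}\Pr[D_c=r]\;\theta_r^{2k}\;\frac{\beta^{2k-1}}{2k-1}.
\]
The kernel $\beta^{2k-1}$ is TP$_2$ in $(k,\beta)$. The kernel $\theta_r^{2k}$ is TP$_2$ in $(r,k)$, because $\theta_r$ increases with $r$. For $r\ge1$,
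\[
\Pr[D_c=r]=2e^{-c}\cosh\Bigl(\frac r2\ln\frac{1-p}{p}\Bigr)\,\mathrm I_r\bigl(2c\sqrt{p(1-p)}\bigr),
\]
where $\mathrm I_r$ is the modified Bessel function of the first kind. This kernel is TP$_2$ in $(c,r)$, since $\mathrm I_{r+1}(y)/\mathrm I_r(y)$ is increasing for $y>0$~\cite{Amos}.

Hence $M$ is TP$_2$ in $(c,\beta)$. For $c\le c'$, the ratio $M(c,\beta)/M(c',\beta)$ is thus nonincreasing in $\beta$, and so nondecreasing in $\alpha$. This ratio is the derivative of $\iota_c\circ\iota_{c'}^{-1}$ at $\iota_{c'}(\alpha)$, which proves convexity.
\end{IEEEproof}

\end{document}
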